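# Hit-and-Run from a Minkowski Center: Mixing Times via Reflected Brownian Motion

Claude

*Autonomous unpublished manuscript*

Hit-and-run is usually started from a center of the set to be sampled, and experiments suggest that a Minkowski center is a good choice. We determine what the symmetry of the starting point guarantees. Let $K\subset\mathbb R^n$ be a convex body that contains a ball of radius $r$ and whose uniform distribution has covariance at most $\Lambda I$. We prove that hit-and-run, started from an interior point $x$, reaches total variation distance $\varepsilon$ within
$$\tilde O\Big(\varepsilon^{-1}\,n^2\,\frac{\Lambda}{r^2}\,\big(1+n(1-\mathrm{sym}(x,K))\big)\Big)$$
steps. The hidden factor is polylogarithmic in $n$, $\Lambda/r^2$, $1/\varepsilon$ and $1/\mathrm{sym}(x,K)$. For fixed $\varepsilon$, hit-and-run therefore mixes in $\tilde O(n^2)$ steps from the center of any symmetric isotropic body, with no warm start. For fixed $\varepsilon$ and bounded $\Lambda/r^2$, the bound is attained up to logarithms at Minkowski centers of explicit polytopes, for every symmetry between $2/3$ and $1-O(\log n/n)$. The main tool is a coupling of hit-and-run with a time-changed reflected Brownian motion, whose error bound depends neither on the body nor on the dimension.

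*Key words:* Minkowski center; Hit-and-run; Mixing time; Reflected Brownian motion

---

## 1. Introduction

Hit-and-run (Smith 1984) samples from a convex body by moving repeatedly to a uniform point of a random chord. Its best guarantees assume a *warm start*, that is, a random initial point whose density is not much larger than the uniform one. In practice the initial point is often deterministic, and is chosen to be central in some sense.

Den Hertog et al. (2023) proposed to start from a Minkowski center, a point that maximizes
$$\mathrm{sym}(x,K):=\max\{\lambda\ge0:\ x+\lambda(x-y)\in K\ \ \forall y\in K\}.$$
They formulated this maximization as a robust optimization problem, which reduces to linear optimization for polyhedra. They also observed that the resulting chain passes a test of uniformity earlier than chains started from other centers. Their evidence is numerical, and leaves open whether the symmetry of the starting point controls the mixing time. We show that it does, and we find the worst-case dependence.

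### 1.1. Contributions and structure

Take an isotropic body and a fixed accuracy. Our main result is that hit-and-run needs $\tilde O\big(n^2+n^3(1-\mathrm{sym}(x,K))\big)$ steps from $x$. A point of symmetry $1-O(1/n)$ thus enjoys the same guarantee as a warm start, up to logarithms. A Minkowski center of symmetry $2/3$, on the other hand, may need nearly $n^3$ steps. The paper proceeds as follows.

- Section 2 states the upper and lower bounds (Theorems 1 and 2).
- Section 3 couples hit-and-run with reflected Brownian motion in an arbitrary convex body (Theorem 3). Over $N$ steps and Brownian time $t$, the processes may travel a distance $\sqrt{nt}$, but they typically stay within $O(\sqrt{t\log N})$ of each other.
- Section 4 gives the estimates that control how many steps make up one unit of Brownian time.
- Section 5 converts any bound on the mixing time of reflected Brownian motion from a given point into a bound for hit-and-run from the same point (Theorem 4).
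- Section 6 bounds the Brownian mixing time in terms of $\mathrm{sym}(x,K)$ and proves Theorem 1.
- Section 7 proves the lower bound.

### 1.2. Notations

Throughout, $n\ge2$, $K\subset\mathbb R^n$ is a convex body of diameter $D$, and $\mu$ is the uniform distribution on $K$, with $\mathrm{Cov}(\mu)\preceq\Lambda I$. The body is *isotropic* if $\mathrm{Cov}(\mu)=I$; it then contains a unit ball. The letters $c,C$ denote positive absolute constants that may change from line to line, and $G$ is a standard Gaussian vector.

We write $m_\nu$ for the mean of $\nu$, $\mathrm{KL}$ for relative entropy, $W_2$ for the quadratic Wasserstein distance, and $I(\cdot\,;\cdot)$ for mutual information. For a random vector, $\mathrm{Var}(Z)=\mathbb E|Z-\mathbb EZ|^2$. We call $Z$ *$\kappa$-subgaussian* if $\mathbb Ee^{\langle v,Z-\mathbb EZ\rangle}\le e^{\kappa^2|v|^2/2}$ for all $v$.

If $K$ contains a ball of radius $r$, then
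$$r^2\le(n+2)\Lambda,\qquad K\subseteq B\big(m_\mu,(n+1)\sqrt\Lambda\big).\tag{1}$$
The first bound holds because balls minimize the second moment at given volume. The second is due to Kannan et al. (1995).

### 1.3. Literature review

Lovász (1999) proved that hit-and-run mixes in polynomial time from a warm start. Lovász and Vempala (2006) proved a bound of $\tilde O(n^3D^2/r^2)$ from any interior point. For isotropic bodies, Chen and Eldan (2022) obtained $\tilde O(n^2)$ from a warm start. Zhang (2026) made the dependence on warmness polylogarithmic, and Kook and Vempala (2026a) studied the spectral gap. One step from a point leaves a density of size $e^{\tilde O(n)}$, so a gap of order $n^{-2}$ gives only $\tilde O(n^3)$ steps from a point, even from a center of symmetry. With annealing in place of a single chain, Kook and Vempala (2026b) sample from an isotropic body using $\tilde O(n^{5/2})$ queries.

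We borrow several ideas. A concave step-size function and a one-step overlap estimate appear in Lovász (1999) and Lovász and Vempala (2006). Our coupling uses Föllmer's process (see Lehec 2013), in the spirit of the martingale embeddings of Eldan et al. (2020). Our transport inequality uses stochastic localization (Eldan 2013), a decomposition of Eldan and Lehec (2014), and an entropy comparison related to that of Eldan and Mikulincer (2020). Cordero-Erausquin (2017) proved transport inequalities between measures with equal means. OpenAI (2026) proved a log-Sobolev inequality for log-concave measures that are themselves subgaussian, which we do not assume of $\mu$.

## 2. Minkowski symmetry and the mixing time of hit-and-run

### 2.1. The algorithm and its clock

For $x\in\operatorname{int}K$, let $\|g\|_x$ be the gauge of $K-x$ and let $\rho(g)=1/\|g\|_x$. A step of hit-and-run draws $G$, draws $\tau$ uniformly from $[-\rho(-G),\rho(G)]$, and moves to $x+\tau G$. We write $P$ for the transition kernel and $X_{k+1}=X_k+\tau_kG_k$ for the chain. Its *clock* is
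$$T_k:=\tau_0^2+\dots+\tau_{k-1}^2 .$$
The operator $P$ is an average of orthogonal projections of $L^2(\mu)$, so it is self-adjoint and positive semidefinite.

We use two elementary facts. First, put $V=\operatorname{sign}(\tau)G$. With respect to the product of Lebesgue and Gaussian measure, the pair $(|\tau|,V)$ has density
$$\frac{2\cdot\mathbf 1\{x+tv\in K\}}{\rho(v)+\rho(-v)}\ \le\ \frac2t\,\mathbf 1\{x+tv\in K\}.\tag{2}$$
Second, let $a(g)$ be the gradient of $\|\cdot\|_x$ at $g$. Gaussian integration by parts and convexity give, for $z>0$,
$$\mathbb E\big[G\,(\rho(G)\wedge z)\big]=-\mathbb E\big[\rho(G)^2a(G)\mathbf 1\{\rho(G)<z\}\big],\qquad \langle a(g),y-x\rangle\le1\quad\forall y\in K.\tag{3}$$

### 2.2. Main results

**Theorem 1.** *Assume that $K$ contains a ball of radius $r$ and that $\mathrm{Cov}(\mu)\preceq\Lambda I$. Let $X_0=x\in\operatorname{int}K$, $\alpha=\mathrm{sym}(x,K)$, $\varepsilon\in(0,1/2]$ and $\ell=\log\frac{2n^2\Lambda}{\varepsilon\alpha^2r^2}$. Then the law of $X_k$ is within total variation distance $\varepsilon$ of $\mu$ for all*
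$$k\ \ge\ \frac{C\ell^6}{\varepsilon}\;n^2\,\frac{\Lambda}{r^2}\,\big(1+n(1-\alpha)\big).$$

This bound is smallest when $x$ is a Minkowski center, where $\alpha=\mathrm{sym}(K):=\max_x\mathrm{sym}(x,K)$. Even there, its dependence on $\alpha$ cannot be improved beyond logarithms.

**Theorem 2.** *Let $n=2m+1$ and $C\log n\le H\le m/2$. There is a polytope $K\subset\mathbb R^n$ with $2n$ facets that contains a ball of radius $1/4$ and satisfies $\mathrm{Cov}(\mu)\preceq4I$ and $\mathrm{sym}(K)=1/(1+H/m)$, with the following property. If $X_0$ is any Minkowski center of $K$, then the law of $X_k$ is at total variation distance more than $1/2$ from $\mu$ for all*
$$k\le c\,n^3(1-\mathrm{sym}(K))/\log n .$$

### 2.3. Reflected Brownian motion

Given a Brownian motion $B$, reflected Brownian motion in $K$ is the unique $K$-valued solution of
$$dY_t=dB_t-\mathbf n_t\,dL_t .$$
Here $L$ increases only when $Y_t\in\partial K$, and $\mathbf n_t$ is then an outer unit normal (Tanaka 1979). Thus
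$$\langle y-Y_t,\mathbf n_t\rangle\le0\qquad\forall y\in K.\tag{4}$$
Its semigroup $H_t$ preserves $\mu$ and has the following properties.

- **(B1)** If $Y_0$ is deterministic and $f$ is 1-Lipschitz, then $f(Y_t)$ is $\sqrt t$-subgaussian.
- **(B2)** If $0\le f\le1$ and $\int f\,d\mu>0$, then $\sqrt{-\log H_tf}$ is $(2t)^{-1/2}$-Lipschitz.
- **(B3)** $\mathrm{KL}(\nu H_t\,|\,\mu)\le W_2^2(\nu,\mu)/(2t)$.
- **(B4)** $\mathbb P(x+\sqrt t\,G\in A)\le H_t\mathbf 1_A(x)$ for $x\in K$ and $A\subseteq K$.

The first three are standard for smooth convex domains (Wang 2014, Chapter 3), and extend to all convex bodies by approximation. In particular, (B2) follows by optimizing $q>1$ in Wang's Harnack inequality
$$(H_tf(x))^q\le H_t(f^q)(y)\,e^{q|x-y|^2/(2(q-1)t)} .$$
For (B4), the left side $u(t,x)$ solves the heat equation and has nonpositive outer normal derivatives on $\partial K$. Hence $s\mapsto u(t-s,Y_s)$ is a submartingale.

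## 3. Hit-and-run as a reflected Brownian motion

The length of a step reveals little about its direction, so a step of given length is close to a Brownian increment. By (3), the bias of the steps points inward, as a reflection does. The next result makes both observations quantitative.

**Theorem 3.** *For every convex body $K$, every $x\in\operatorname{int}K$ and every $N\ge2$, hit-and-run and reflected Brownian motion started at $x$ can be coupled so that, for all $\zeta,\Delta>0$,*
$$\mathbb P\Big(\exists k\le N:\ T_k\le\zeta,\ |X_k-Y_{T_k}|\ge\Delta\Big)\le\frac{C\zeta\log N}{\Delta^2}.$$

*Proof.* We use the following property of Föllmer's process (Lehec 2013). Let $V$ have a density at most $h$ with respect to the Gaussian measure. Then there are a filtration $(\mathcal G_u)_{u\in[0,1]}$ and a Brownian motion $W$ in it such that $V_u=\mathbb E[V|\mathcal G_u]$ is a continuous martingale from $\mathbb EV$ to $V$, and $\mathbb E|V-W_1|^2\le2\log h$.

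*Construction.* At step $k$, condition on the past and first draw $t=|\tau_k|$. Let $q$ be its density. By (2), the conditional law of $V$ satisfies the hypothesis above with $h=2/(tq(t))$. Draw $(V,W)$ accordingly, and set
$$X_{k+1}=X_k+tV,\qquad B_{T_k+t^2u}=B_{T_k}+tW_u\quad(0\le u\le1).$$
After step $N$, continue $B$ independently. Then $B$ is a Brownian motion, and we let it drive $Y$.

*One step.* Put $e_k=X_k-Y_{T_k}$. The interpolation $X_k+tV_u$ stays in $K$, because it is a conditional expectation of $X_{k+1}$. In Itô's formula for $|X_k+tV_u-Y_{T_k+t^2u}|^2$, the reflection term is therefore nonpositive by (4). The martingale $V_u-W_u$ has expected quadratic variation $\mathbb E|V-W_1|^2-|V_0|^2$. Hence, given the past and $t$,
$$\mathbb E|e_{k+1}|^2\le|e_k|^2+2\langle e_k,tV_0\rangle+2t^2\log\frac2{tq(t)}.\tag{5}$$
We average (5) over $t\le z:=\sqrt\zeta$. Since $y\log\frac1{Ny}\le\frac1N$ for all $y>0$,
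$$\int_0^zt^2q(t)\log\frac{2}{tq(t)}\,dt\le\log(2N)\,\mathbb E[\tau^2\wedge\zeta]+\frac{\zeta}{2N}.\tag{6}$$
For the middle term of (5), let $\pi(G)=\mathbb P(|\tau|>z\,|\,G)$ and $\phi(G)=\frac12\big(\rho(G)\wedge z-\rho(-G)\wedge z\big)$. Then
$$\mathbb E\big[\tau G\,\mathbf 1\{|\tau|\le z\}\big]=\mathbb E[G\phi]-\mathbb E[G\phi\pi].$$
By (3) with $y=Y_{T_k}$,
$$\langle e_k,\mathbb E[G\phi]\rangle\le\mathbb E[\rho(G)^2\wedge\zeta]\le32\,\mathbb E[\tau^2\wedge\zeta].\tag{7}$$
The last inequality holds because $|\tau|\ge\rho(G)/4$ with conditional probability at least $1/2$. Using $|\phi|\le z/2$ and truncating a Gaussian variable at $\sqrt{2\log N}$, we also get
$$\big|\langle e_k,\mathbb E[G\phi\pi]\rangle\big|\le\frac z2|e_k|\Big(\sqrt{2\log N}\;\mathbb P(|\tau|>z)+\frac1N\Big).\tag{8}$$

*Summation.* Let $\kappa$ be the first $k$ such that $k=N$, $T_k>\zeta$ or $|e_k|\ge\Delta$. Set $\bar e_0=0$. Let $\bar e_{k+1}=e_{k+1}$ if $k<\kappa$ and $|\tau_k|\le z$, and let $\bar e_{k+1}=\bar e_k$ otherwise. Then $\bar e_k=e_k$ for $k<\kappa$, and $\sum_{k<\kappa}\tau_k^2\wedge\zeta\le2\zeta$. At most one $k<\kappa$ has $|\tau_k|>z$, and in that case $\bar e_j=e_k$ for all $j>k$.

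Put $A^2=\max_{j\le N}\mathbb E|\bar e_j|^2$. Summing (5)–(8) gives
$$A^2\le C\zeta\log N+CA\sqrt{\zeta\log N},$$
so $A^2\le C\zeta\log N$. The event in the statement implies $|\bar e_N|\ge\Delta$, and Markov's inequality concludes. □

## 4. The speed of the clock

Near a corner, hit-and-run takes short steps and its clock almost stops. We show that it is very unlikely to spend most of its time at such points. In this section, $B(0,1)\subseteq K$.

### 4.1. A step-size function

Define $M(x)=\mathbb E\|G\|_x$ and $s(x)=1/M(x)$.

**Lemma 1.** *On $\operatorname{int}K$, the function $s$ is concave, $s\le3\operatorname{dist}(\cdot,\partial K)$ and $|\nabla s|\le3$. Moreover, $\Delta M\ge M^3$ in the sense of distributions.*

*Proof.* For fixed $g$, $1/\|g\|_x$ is concave in $x$, and a harmonic mean of positive concave functions is concave. Let $d=\operatorname{dist}(x,\partial K)$. The nearest supporting hyperplane gives $M(x)\ge1/(\sqrt{2\pi}\,d)$. Concavity and positivity on $B(x,d)$ then give $|\nabla s|\le s/d\le3$.

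For the last claim, we may assume by approximation that $\partial K$ is smooth. Write $N(x,g)=\|g\|_x$. Differentiating the relation $x+g/N\in\partial K$ gives $\nabla_xN=N\nabla_gN$. Therefore
$$\partial_{x_i}^2N=\partial_{g_i}\big(N\partial_{x_i}N\big)=\partial^2_{g_i}(N^3/3).$$
Gaussian integration by parts and homogeneity in $g$ yield
$$\Delta M=\mathbb E\langle G,\nabla_g(N^3/3)\rangle=\mathbb EN^3\ge M^3.\qquad\square$$

Put $s_0=1/(36(n+1))$ and $\omega=s\wedge s_0$. We call the points of the convex set $F=\{s\ge s_0/2\}$ *fast*.

**Lemma 2.** *Every bounded, locally Lipschitz $f\ge0$ on $\operatorname{int}K$ satisfies*
$$\int f\,d\mu\le2\int_Ff\,d\mu+36\int(1+|x|)\,\omega\,|\nabla f|\,d\mu .$$

*Proof.* Since $\omega\le3\operatorname{dist}(\cdot,\partial K)$, a cutoff near the boundary reduces the claim to compactly supported $f$. Let $\chi=(1-s/s_0)_+$, a nonincreasing function of $s$. Testing $\Delta M\ge M^3$ against $f\chi s^3$ gives
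$$\int f\chi\le\int\chi s\langle\nabla s,\nabla f\rangle+3\int f\chi|\nabla s|^2\le3\int\omega|\nabla f|+9\int f|\nabla\omega| .$$
The function $\omega$ is concave and is nonnegative on the unit ball, so $|\nabla\omega|\le\omega-\langle x,\nabla\omega\rangle$. Integration by parts gives
$$\int f|\nabla\omega|\le(n+1)\int f\omega+\int|x|\,\omega\,|\nabla f| .$$
Finally, $9(n+1)\omega\le1/4$ everywhere and $\chi\ge1/2$ outside $F$. □

### 4.2. Consequences for hit-and-run

The following variant of a lemma of Lovász (1999) is proved in Appendix A.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, whenever $|u-v|\le s(u)/100$, the total variation distance between $P(u,\cdot)$ and $P(v,\cdot)$ is at most $1-c_0$.*

Part (a) below is a warm-start estimate of the kind obtained by Zhang (2026) and Kook and Vempala (2026a). We include it because it follows from the same argument as (b).

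**Proposition 1.** *Assume that $B(0,1)\subseteq K$.*

*(a) The spectral gap of $P$ is at least $c/(n^2\Lambda\log n)$.*

*(b) Let $R\ge1$ and $X_1\sim\mu$. The probability that $X_1,\dots,X_N$ all lie in $B(0,R)$ and fewer than $cN$ of them are fast is at most $2e^{-cN/R^2}$.*

*Proof.* For $S\subseteq K$, put $Q(S)=\int_SP(x,S^c)\,d\mu$ and
$$S_1=\{x\in S:P(x,S^c)<c_0/2\},\qquad S_2=\{x\in S^c:P(x,S)<c_0/2\}.$$
Let $S_3$ be the rest of $K$. By reversibility, $\mu(S_3)\le4Q(S)/c_0$. The function
$$f_S=\big(1-200\operatorname{dist}(\cdot,S_1)/\omega\big)_+$$
equals $1$ on $S_1$, and vanishes on $S_2$ by Lemma 3. It satisfies $\omega|\nabla f_S|\le203\cdot\mathbf 1_{S_3}$ almost everywhere.

(a) Lemma 2 with $f=1$ gives $\mu(F)\ge1/2$, so the uniform distribution on $F$ has covariance at most $2\Lambda I$. Let $b$ be a median of $f_S$ on $F$. The isoperimetric bound of Klartag (2023) gives
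$$\int_F|f_S-b|\,d\mu\le C\sqrt{\Lambda\log n}\int_F|\nabla f_S|\,d\mu .$$
Apply Lemma 2 to $|f_S-b|$, and use (1) and $\omega\ge s_0/2$ on $F$. We obtain
$$\min\{\mu(S_1),\mu(S_2)\}\le Cn\sqrt{\Lambda\log n}\;\mu(S_3).$$
The conductance is thus at least $c/(n\sqrt{\Lambda\log n})$. Cheeger's inequality (Lawler and Sokal 1988) proves (a).

(b) For $S\subseteq B(0,R)$, Lemma 2 applied to $f_S$ gives
$$\mu(S)\le2\mu(S\cap F)+CR\,Q(S).$$
Let $f\in L^2(\mu)$ vanish outside $B(0,R)$. Integrate this inequality over the level sets of $f^2$ and apply Cauchy–Schwarz. For an absolute constant $C_1\ge2$, this gives
$$\|f\|^2\le C_1\int_Ff^2\,d\mu+C_1R^2\langle f,(I-P)f\rangle .$$
With $\lambda=1/(C_1R^2)$, it follows that $\langle f,Pf\rangle\le(1-\lambda)\int f^2e^{2C_1\lambda\mathbf 1_F}d\mu$.

Put $w=e^{-2C_1\lambda\mathbf 1_F}\mathbf 1_{B(0,R)}$. The positive semidefinite operator $\sqrt wP\sqrt w$ then has norm at most $1-\lambda$, so
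$$\mathbb E\prod_{k=1}^Nw(X_k)\le(1-\lambda)^{N-1}.$$
On a path in $B(0,R)$ with at most $N/(4C_1)$ fast points, the product is at least $e^{-\lambda N/2}$. Markov's inequality proves (b). □

## 5. From Brownian mixing to hit-and-run mixing

Theorem 3 places hit-and-run near a Brownian path. Nearness alone says nothing about total variation, so we apply the theorem at a sequence of decreasing time scales.

**Theorem 4.** *Assume that $B(p,r)\subseteq K$ and $\mathrm{Cov}(\mu)\preceq\Lambda I$. Let $x\in K$ be at distance $d>0$ from $\partial K$. Let $t_*\ge\Lambda$ be a time at which reflected Brownian motion from $x$ is within total variation distance $1/2$ of $\mu$. For $\varepsilon\in(0,1/2]$, put $\ell=\log\frac{2n^2t_*}{\varepsilon\min(d,r)^2}$. Then hit-and-run from $x$ is within total variation distance $\varepsilon$ of $\mu$ for all*
$$k\ge\frac{C}{\varepsilon r^2}\Big(\ell^2\big(n^2t_*+n|x-p|^2\big)+\ell^5n^2\Lambda\Big).$$

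*Proof.* Translate and rescale so that $p=0$ and $r=1$. Put $\eta=\varepsilon/11$ and
$$N=\big\lceil C_2\,\eta^{-1}\ell^2(n^2t_*+n|x|^2)\big\rceil$$
for a large constant $C_2$. By (1), the logarithms of $n$, $N$, $1/\eta$ and $D/d$ are all $O(\ell)$.

*Step 1: $\mathbb P(T_N\le16t_*)\le5\eta$.* By (4), the process $|Y_t|^2+n(16t_*-t)$ is a nonnegative supermartingale on $[0,16t_*]$. Combine its maximal inequality with Theorem 3. Except with probability $2\eta$, the event $T_N\le16t_*$ forces $X_0,\dots,X_N\in B(0,R)$, where
$$R^2=C\eta^{-1}\big(|x|^2+nt_*+t_*\log N\big).$$

The transition density of hit-and-run is
$$P(x,y)=\frac{2}{|S^{n-1}|\,\mathrm{len}(x,y)\,|y-x|^{n-1}},\tag{9}$$
where $\mathrm{len}(x,y)$ is the length of the chord through $x$ and $y$. The event $|X_1-x|\le\eta d$ has probability at most $\eta$. Outside it, (9) bounds the density of $X_1$ with respect to $\mu$ by $(D/(\eta d))^n\le e^{Cn\ell}$.

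We multiply the bound of Proposition 1(b) by this density bound. If $C_2$ is large, then except with further probability $\eta$, a path that stays in $B(0,R)$ has at least $cN$ fast points among $X_1,\dots,X_{N-1}$.

From a fast point, Markov's inequality gives $\rho(G)\ge s_0/4$ with probability at least $1/2$. Hence $|\tau|\ge s_0/16$ with probability at least $1/4$. By comparison with a binomial variable, $cN$ fast points advance the clock by at least $c'N/n^2>16t_*$, except with probability $\eta$.

*Step 2: a stopping rule.* Draw $\theta$ uniformly from $[8t_*,16t_*]$, independently of the chain. Put $\zeta_k=\theta-T_k$, and let $\kappa$ be the first $k$ with $\tau_k^2\ge\zeta_k/4$. Then $\zeta_k>0$ for $k\le\kappa$. Define
$$\zeta_{\min}=\eta t_*/N,\qquad t_{\max}=(ND/\eta)^2,\qquad E=\{\kappa<N,\ \zeta_\kappa\ge\zeta_{\min},\ \tau_\kappa^2\le t_{\max}\}.$$
The first condition in $E$ fails with probability at most $5\eta$, by Step 1. The probability that $\theta\in[T_k,T_k+\zeta_{\min}]$ for some $k<N$ is at most $\eta$. So is the probability that $\tau_k^2>t_{\max}$ for some $k<N$, because $|\tau_k|\le D/|G_k|$. Thus $\mathbb P(E)\ge1-7\eta$.

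*Step 3: the stopped chain avoids small sets.* Let $L=C_3\ell^4/\eta$ for a large constant $C_3$. We claim that
$$\mu(A)\le e^{-L}\quad\Longrightarrow\quad\mathbb P(E,\ X_{\kappa+1}\in A)\le3\eta .\tag{10}$$
We may assume $\mu(A)=e^{-L}$, and we condition on $\theta$. For $0<\zeta\le\theta$, define
$$\Phi(y,\zeta)=\frac1{t_{\max}+\theta}\int_{\zeta/4}^{t_{\max}+\zeta}H_t\mathbf 1_A(y)\,dt,\qquad\Psi=\sqrt{-\log\Phi}.$$
These functions have four properties.

(i) The function $\Psi(\cdot,\zeta)$ is $\sqrt{2/\zeta}$-Lipschitz. This follows from (B2), since $\Phi(\cdot,\zeta)=H_{\zeta/4}f$ with $0\le f\le1$.

(ii) The process $\Phi(Y_u,\zeta-u)$, $0\le u<\zeta$, is a supermartingale. This follows from the semigroup property.

(iii) By (2) and (B4), a step from $y$ satisfies
$$\mathbb P\big(y+\tau G\in A,\ \zeta/4\le\tau^2\le t_{\max}\big)\le\int_{[\zeta/4,\,t_{\max}]}H_t\mathbf 1_A(y)\,\frac{dt}t\le\frac{4(t_{\max}+\theta)}{\zeta}\,\Phi(y,\zeta).$$

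(iv) We have $\Psi(x,\theta)\ge c\sqrt L$. To see this, fix $t\ge2t_*$ and let $g=\sqrt{-\log H_{t-t_*}\mathbf 1_A}$. Markov's inequality gives $\mu(g\ge\sqrt{L/2})\ge3/4$. By the choice of $t_*$, the motion started at $x$ satisfies $g(Y_{t_*})\ge\sqrt{L/2}$ with probability at least $1/4$. By (B1) and (B2), $g(Y_{t_*})$ is 1-subgaussian. Hence $H_t\mathbf 1_A(x)=\mathbb Ee^{-g(Y_{t_*})^2}\le e^{-cL}$. Since $\theta/4\ge2t_*$, (iv) follows.

Now divide the steps $k\le\kappa\wedge N$ into phases. A phase that starts at $j$ ends, and the next one starts, at the first $k$ with $\zeta_k\le\zeta_j/2$. By the definition of $\kappa$, we have $\zeta_k\ge\frac38\zeta_j$ throughout the phase. All steps with $\zeta_k\ge\zeta_{\min}$ belong to the first $J=O(\ell)$ phases.

Condition on the past at the start $j$ of a phase. Use Theorem 3 to couple the remaining chain with a reflected Brownian motion $Y$ started at $X_j$. By that theorem and the maximal inequality for (ii), except with probability $2\eta/J$, every $k$ in the phase satisfies
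$$|X_k-Y_{T_k-T_j}|^2\le\frac{C\zeta_jJ\log N}{\eta},\qquad\Phi(Y_{T_k-T_j},\zeta_k)\le\frac J\eta\,\Phi(X_j,\zeta_j).$$
By (i), these inequalities imply
$$\Psi(X_k,\zeta_k)\ge\Psi(X_j,\zeta_j)-C\ell/\sqrt\eta .$$
This last statement concerns hit-and-run alone, so we may take a union bound over the $J$ phases. Combine it with (iv) and take $C_3$ large. Except with probability $2\eta$, we get $\Psi(X_k,\zeta_k)\ge c\sqrt L/2$ for all $k\le\kappa\wedge N$ with $\zeta_k\ge\zeta_{\min}$. At each such state, the bound in (iii) is at most $\eta/N$. Summing over $k<N$ proves (10).

*Step 4: conclusion.* Let $h$ be the density with respect to $\mu$ of the measure $\mathbb P(E,\,X_{\kappa+1}\in\cdot)$. Apply (10) to $A=\{h>e^L\}$. The event $E'=E\cap\{X_{\kappa+1}\notin A\}$ then has probability at least $1-10\eta$.

For $j\le N$, the event $E'\cap\{\kappa+1=j\}$ is determined by $\theta$ and the first $j$ steps. The law of $X_j$ restricted to this event has a density $h_j\le e^L$. By Proposition 1(a) and the positivity of $P$,
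$$\Big\|P^{k-j}h_j-\int h_j\,d\mu\Big\|_{L^1(\mu)}\le\frac\eta N\qquad\text{for all }k\ge N+CLn^2\Lambda\log n .$$
Summing over $j$ shows that the law of $X_k$ is within $11\eta=\varepsilon$ of $\mu$. □

## 6. Brownian motion from a point of high symmetry

### 6.1. Symmetry controls the mean

The constraint that defines $\mathrm{sym}(x,K)$ holds for every $y\in K$. We can therefore apply it along a random path.

**Lemma 4.** *If $Y_0=x$ and $\alpha=\mathrm{sym}(x,K)$, then $|\mathbb EY_t-x|^2\le nt\,\frac{1-\alpha}{1+\alpha}$.*

*Proof.* Take $x=0$, so that $-\alpha K\subseteq K$. Let $Y$ and $Y'$ start at $0$ and be driven by $B$ and $-B$, respectively. Consider the convex quadratic form
$$q(y,y')=|y|^2+|y'|^2+2\alpha\langle y,y'\rangle .$$
In Itô's formula for $q(Y,Y')$, the reflection of $Y$ contributes $2\langle-\alpha Y'-Y,\mathbf n\rangle\,dL$. This is nonpositive by (4), and the same holds for the reflection of $Y'$. Hence $\mathbb Eq(Y_t,Y'_t)\le2n(1-\alpha)t$. The two processes have the same law, so Jensen's inequality bounds the left side from below by $2(1+\alpha)|\mathbb EY_t|^2$. □

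### 6.2. The mean controls the mixing time

The following transport inequality is proved in Appendix B.

**Proposition 2.** *Assume $\mathrm{Cov}(\mu)\preceq I$. There is $\sigma\in[1,C\log n]$ such that every $\kappa$-subgaussian probability measure $\nu$ on $K$ satisfies*
$$W_2^2(\nu,\mu)\le C\sigma(\sigma+\kappa)\,\mathrm{KL}(\nu|\mu)+2|m_\nu-m_\mu|^2+32(\sigma^2+\kappa^2)n^{-10}.$$

The coefficient of the entropy is linear in $\kappa$. Along the motion it grows like $\sqrt t$, while (B3) gains a factor of $t$. This difference drives the next proof.

**Proposition 3.** *Let $\beta=n(1-\mathrm{sym}(x,K))$. Reflected Brownian motion from $x$ is within total variation distance $1/2$ of $\mu$ at time $C\Lambda\log^2n\,(\log^2n+\beta)$.*

*Proof.* Rescale so that $\Lambda=1$. For bounded $n$, the claim follows from (B3) and (1), so assume that $n$ is large.

By log-concavity, $\log\int e^{\langle v,y-m_\mu\rangle}d\mu(y)\le C|v|^2$ for $|v|\le c$. The variational formula for entropy then gives, for every $\nu$,
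$$|m_\nu-m_\mu|^2\le C\big(1+|m_\nu-m_\mu|\big)\,\mathrm{KL}(\nu|\mu).\tag{11}$$

We first show that $|x-m_\mu|\le C(1+\beta)$. Let $\alpha=\mathrm{sym}(x,K)$. If $\alpha<1/2$, this follows from (1). Otherwise, apply (11) to the uniform distribution on $K\cap(2x-K)$. It has mean $x$, and its relative entropy is at most $n\log(1/\alpha)\le2\beta$.

Let $\nu_t$ be the law of $Y_t$ and put $E_t=\mathrm{KL}(\nu_t|\mu)$. Set
$$J=\lceil C\log n\rceil,\qquad\Theta=C_4J(\sigma^2+\beta),\qquad t_*=J\Theta .$$
For $0<t\le t_*$, (B1) shows that $\nu_t$ is $\sqrt{t_*}$-subgaussian. Lemma 4 gives $|m_{\nu_t}-m_\mu|\le\sqrt{\beta t_*}+C(1+\beta)$. Proposition 2 and (11) now yield
$$W_2^2(\nu_t,\mu)\le C\big(\sigma^2+\beta+(\sigma+\sqrt\beta)\sqrt{t_*}\big)E_t+64t_*n^{-10}.$$
For large $C_4$, the coefficient of $E_t$ is at most $\Theta$. By (B3),
$$E_{t+\Theta}\le\tfrac12E_t+32Jn^{-10},\qquad E_\Theta\le D^2 .$$
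Thus $E_{t_*}\le1/2$, and Pinsker's inequality concludes. □

*Proof of Theorem 1.* For $y,y'\in K$, the point $x+\frac{\alpha}{1+\alpha}(y'-y)$ is a convex combination of $x+\alpha(x-y)$ and $y'$. Hence $B(x,\alpha r)\subseteq K$.

We apply Theorem 4 with the time $t_*$ of Proposition 3. If $\alpha\ge1/2$, we use the ball $B(x,r/2)$, so that $p=x$. If $\alpha<1/2$, we use the given ball, and (1) gives $n|x-p|^2\le9n^3\Lambda\le18n^2\Lambda\beta$. In both cases, the logarithm in Theorem 4 is $O(\ell)$, and the stated bound follows. □

## 7. Tightness

Our example is the product of a truncated pyramid and a cube. The mass of the pyramid lies near its base, far from its Minkowski center, and the cube keeps the clock slow.

*Proof of Theorem 2.* The hypothesis on $H$ forces $n$ to be large. Let
$$K=\big\{(u,\xi,z)\in[0,H]\times\mathbb R^m\times[-1,1]^m:\ |\xi_i|\le1-u/m\ \ \forall i\big\}.$$
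It contains the ball of radius $1/4$ about $(1/2,0,0)$. Under $\mu$, the density of $u$ is at most $2e^{-u}$, so $\mathbb Eu^2\le4$. The sign symmetries make the covariance diagonal, so $\mathrm{Cov}(\mu)\preceq4I$.

*The centers.* For a polytope, $\mathrm{sym}(x,K)/(1+\mathrm{sym}(x,K))$ is the smallest ratio, over the facets, of the slack at $x$ to the largest slack in $K$ (Belloni and Freund 2008). Here it equals
$$\min\Big\{\frac uH,\ \frac{H-u}H,\ \frac{1-u/m-\|\xi\|_\infty}2,\ \frac{1-\|z\|_\infty}2\Big\}.$$
Its maximum is $1/(2+H/m)$, which gives the stated value of $\mathrm{sym}(K)$. Every maximizer has $\xi=0$ and $u=u_0:=H/(2+H/m)$.

*One step.* At a given point, put $v=\mathbb E\tau^2$ and $b=\mathbb E[\tau G]$. Then $\mathbb E\rho(G)^2\le12v$. Removing the truncation in (3) gives $b=\mathbb E[G\rho(G)]=-\mathbb E[\rho^2a]$. Gaussian tail bounds and $|\tau G|\le D\le2n$ give, up to additive errors $n^{-10}$,
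$$\mathbb E[\tau^2G_u^2]\le Cv\log n,\qquad\mathbb E[\tau^2|G_\xi|^2]\le2mv,\qquad\mathbb E[\tau^2|G_z|^2]\ge mv/2 .\tag{12}$$
In what follows, $k\le n^3$.

*The height changes slowly.* Let $g=(u-u_0)^2+(u_0/m)|\xi|^2$. The vector $a$ is the normal of the facet that is hit, divided by the slack of that facet. We claim that $\langle\nabla g,a\rangle\ge-2$ for every facet. This is immediate for $u=0$, for $u=H$ and for the facets of the cube. For the facet $\pm\xi_i+u/m\le1$ with slack $\delta$,
$$\langle\nabla g,a\rangle=\frac{2}{m\delta}\Big(u\big(1-\tfrac{u_0}m\big)-u_0\delta\Big)\ge-2 .$$
Thus $\langle\nabla g,b\rangle\le24v$. Since $g(X_0)=0$ and $H\ge C\log n$, (12) gives
$$\mathbb Eg(X_k)\le CH\,\mathbb ET_k+1.\tag{13}$$

*The clock is slow.* Put $\pi_t=\mathbb P(\rho(G)\ge t)$. The event $\{\rho(G)\ge t\}$ is a product event, which confines each cube coordinate $G_i$ to an interval $I_i\ni0$. Let $p_i=-\log\mathbb P(G_i\in I_i)$. Then
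$$\big|\mathbb E[G_i\,|\,G_i\in I_i]\big|\le C\big(p_i\sqrt{\log n}+1/n\big).$$
For $p_i\ge1$, this holds because the left side is at most $1$. For $p_i<1$, integrate over the complement of $I_i$ and truncate at $\sqrt{2\log n}$. We have $\sum_ip_i\le\log(1/\pi_t)$ and $\pi_t\le12v/t^2$, so
$$\|b_z\|_1\le C\sqrt{\log n}\int_0^\infty\pi_t\big(1+\log(1/\pi_t)\big)\,dt\le C\sqrt{v\log n}.$$
Now sum the expected increments of $|z|^2\in[0,m]$. By (12) and Cauchy–Schwarz,
$$\tfrac m2\,\mathbb ET_k\le m+1+C\sqrt{k\log n\;\mathbb ET_k}.$$
Consequently,
$$\mathbb ET_k\le C\big(1+k\log n/n^2\big).\tag{14}$$

We have $\mu(u\le4)\ge3/4$. If the law of $X_k$ is within $1/2$ of $\mu$, then $\mathbb Eg(X_k)\ge(u_0-4)^2/4\ge cH^2$. By (13) and (14), this requires $k\ge cn^2H/\log n$. Finally, $n(1-\mathrm{sym}(K))\le3H$. □

## 8. Conclusion

For bounded $\Lambda/r^2$ and fixed accuracy, Minkowski symmetry governs the worst-case mixing time of hit-and-run. Up to logarithms, this time grows from $n^2$ to $n^3$ as the symmetry of the starting point falls from $1$ to $2/3$. This gives a theoretical basis for the initialization proposed by den Hertog et al. (2023), and shows that its worst-case benefit requires a symmetry close to $1$.

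These are worst-case results. They do not say that a Minkowski center is the fastest start in every body, and the factor $1/\varepsilon$ in Theorem 1 is probably not optimal. Theorems 3 and 4 assume no symmetry, so they can also be used to study other starting points.

## Appendix A: The speed of the clock: Omitted proofs

*Proof of Lemma 3.* Let $y=u+\tau G$ be a step from $u$. With probability at least $1/5$, all of the following hold:
$$\rho(G)\ge\frac{s(u)}4,\qquad|\tau|\ge\frac{\rho(G)+\rho(-G)}8,\qquad|\langle G,v-u\rangle|\le3|v-u|,\qquad|G|^2\ge\frac n{10}.$$
On this event, $\mathrm{len}(u,y)\le8|y-u|$ and $|y-v|^2\le(1+C/n)|y-u|^2$.

By Lemma 1, the points $u'=u+20(v-u)$ and $v'=v+20(u-v)$ lie in $K$. We have the identities
$$y+8(y-u)=\tfrac3{19}y+\tfrac8{19}u'+\tfrac8{19}\big(y+20(y-v)\big),$$
$$u+8(u-y)=\tfrac9{20}v'+\tfrac{11}{20}\big(v+\tfrac{160}{11}(v-y)\big).$$
Neither left side lies in $K$, so neither of the two last bracketed points does. Hence $\mathrm{len}(v,y)\le41|y-v|$. Formula (9) now gives $P(v,y)\ge cP(u,y)$ on a set of $P(u,\cdot)$-measure at least $1/5$. □

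## Appendix B: The transport inequality: Omitted proofs

Put $\delta=n^{-10}$. We use three standard facts.

- If $Z$ is $\kappa$-subgaussian, then $\mathrm{Var}(\mathbb E[Z|U])\le2\kappa^2I(U;Z)$. This follows from the variational formula for entropy.
- The formula of Guo et al. (2005) states that $I(Z;Z+bG)=\frac12\int_0^{1/b^2}\mathbb E\,\mathrm{Var}(Z\,|\,Z+t^{-1/2}G)\,dt$.
- Differential entropy $h$ is concave along $W_2$-geodesics (McCann 1997).

### B.1. Two localizations with the same noise

Let $W$ be a Brownian motion with filtration $(\mathcal F_t)$, and write $Z_t=\mathbb E[Z|\mathcal F_t]$. For any probability density $\pi$ on $K$, stochastic localization constructs an $\mathcal F_\infty$-measurable vector $Z\sim\pi$ with the following properties (see Bizeul and Klartag 2025, Section 2).

- The filtration is generated by $tZ+W'_t$, where $W'$ is a Brownian motion independent of $Z$.
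- We have $dZ_t=A_t\,dW_t$, where $A_t$ is the covariance of $Z$ given $\mathcal F_t$.
- The law of $Z$ given $\mathcal F_T$ has the following density with respect to $\pi$:
$$z\mapsto\exp\Big(\int_0^T\langle z-Z_t,dW_t\rangle-\frac12\int_0^T|z-Z_t|^2dt\Big).\tag{15}$$

**Lemma 5.** *Construct $X\sim\mu$ and $Z\sim\nu$ from the same $W$, and put $w=Z-X$. Then*
$$\int_0^\infty\mathbb E|w-w_t|^2dt\le2\,\mathrm{KL}(\nu|\mu).$$

*Proof.* Assume that the right side is finite, and fix $T$. For a bounded random vector $S$, put
$$\mathcal J(S)=\mathbb E\langle S,W_T\rangle-\frac12\int_0^T\mathbb E|S-S_t|^2dt .$$
With $S_t$ in place of $Z_t$, expression (15) has expectation $1$ for each $z$. The variational formula for entropy therefore gives $I(S;\mathcal F_T)\ge\mathcal J(S)$. Equality holds for $X$ and $Z$, since (15) is then the conditional density.

Given $\mathcal F_T$, couple the conditional laws of $X$ and $Z$ optimally. Call the resulting pair $(X',Z')$, and put $S=(1-\lambda)X'+\lambda Z'$. In the identity $h(S)=I(S;\mathcal F_T)+h(S|\mathcal F_T)$, bound the first term by the quadratic functional $\mathcal J$ and the second by concavity of entropy. This gives
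$$h(S)\ge(1-\lambda)h(\mu)+\lambda h(\nu)+\frac{\lambda(1-\lambda)}2\int_0^T\mathbb E|Z'-X'-w_t|^2dt .$$
Since $S\in K$, we have $h(S)\le h(\mu)=h(\nu)+\mathrm{KL}(\nu|\mu)$. The integrand is at least $\mathbb E|w_T-w_t|^2$. Divide by $\lambda$, let $\lambda\to0$, and then let $T\to\infty$. □

### B.2. Information in a noisy observation

**Lemma 6.** *Assume $\mathrm{Cov}(\mu)\preceq I$. There is $\sigma\in[1,C\log n]$ with the following property. Let $X\sim\mu$, $Z\sim\nu$ and $U$ be jointly distributed, and let $G$ be independent of them. Then*

*(a) $\mathrm{Var}(\mathbb E[X|U])\le\sigma^2I(U;X)+2\delta$;*

*(b) $I(U;Z+\sigma G)\le\frac12I(U;Z)+3\,\mathrm{KL}(\nu|\mu)+\delta$.*

*Proof.* We may assume that $\mu$ is isotropic. Indeed, applying a linear contraction to $X$ and $Z$ can only decrease the left sides, and an invertible one leaves the right sides unchanged.

For the localization of $\mu$, we have $A_t\preceq I/t$. Moreover, with probability at least $1-n^{-20}$, $A_t\preceq2I$ for all $t\le t_0:=c/\log^2n$. This is inequality (44) of Bizeul and Klartag (2025), combined with Klartag (2023).

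Write $X-X_t=\int_t^\infty A_u\,dW_u$ as $V+V'$, where $V'$ collects the times $u\le t_0$ with $\|A_u\|>2$. Given $\mathcal F_t$, the vector $V$ is centered and $\sqrt{L_0}$-subgaussian, where $L_0=4t_0+1/t_0$. By (1), $\mathbb E|V'|^2\le(n+1)^4n^{-20}\le\delta$. Set $\sigma^2=6L_0$.

For (a), take $t=0$ and make $U$ conditionally independent of $W$ given $X$. Then $I(U;V)\le I(U;X)$, so the left side is at most $4L_0I(U;X)+2\delta$.

For (b), use the coupling of Lemma 5 and make $U$ conditionally independent of $W$ given $Z$. We have $Z-Z_t=V+V'+(w-w_t)$ and $I(U;V|\mathcal F_t)\le I(U;Z)$. Therefore
$$\mathbb E\big|\mathbb E[Z|U,\mathcal F_t]-Z_t\big|^2\le3\big(2L_0I(U;Z)+\delta+\mathbb E|w-w_t|^2\big).$$
Apply the formula of Guo et al. with and without conditioning on $U$. It shows that $I(U;Z+\sigma G)$ is half the integral of the left side over $[0,1/\sigma^2]$. Lemma 5 now gives (b). □

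### B.3. Proof of Proposition 2

Let $\gamma$ be the law of $\sigma G$. We first show that every probability measure $\pi$ on $K$ satisfies
$$W_2(\pi,\mu)\le W_2(\pi*\gamma,\mu*\gamma)+\sigma\sqrt{2\,\mathrm{KL}(\pi|\mu)}.\tag{16}$$
Let $\mu^y$ and $\pi^y$ be the conditional laws of a sample given that the sample plus $\sigma G$ equals $y$. The measure $\mu^y$ is $\sigma^{-2}$-strongly log-concave. Its Talagrand and log-Sobolev inequalities give
$$W_2^2(\pi^y,\mu^y)\le2\sigma^2\mathrm{KL}(\pi^y|\mu^y),\qquad W_2(\mu^y,\mu^{y'})\le|y-y'| .$$
The triangle inequality through the mixture $\int\mu^y\,d(\pi*\gamma)(y)$ and the chain rule for entropy prove (16).

Put $E=\mathrm{KL}(\nu|\mu)$ and $d=W_2(\nu,\mu)$. We may assume $0<E<\infty$. Let $(X,Z)$ now be an optimal coupling of $\mu$ and $\nu$, and put $w=Z-X$. For $0\le\lambda<1$, let $S_\lambda=X+\lambda w$ have law $\nu_\lambda$. Then $\mathrm{KL}(\nu_\lambda|\mu)\le\lambda E$. By monotonicity of the optimal map, $w$ is a function of $S_\lambda$. Define
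$$v_\lambda=\mathbb E\,\mathrm{Var}(w\,|\,S_\lambda+\sigma G).$$
We will show that $v_\lambda$ is comparable to $d^2$ for small $\lambda$. Adding noise then shortens the geodesic, and (16) limits how much it can do so.

Let $b^2=\sigma^2+\kappa^2$ and $U=w+bG'$, where $G'$ is an independent standard Gaussian vector. Put $\mathcal I=I(U;w)=I(U;S_\lambda)$. The integrand in the formula of Guo et al. is nonincreasing, so $\mathbb E\,\mathrm{Var}(w|U)\le2b^2\mathcal I$. Both $I(U;X)$ and $I(U;Z)$ are at most $\mathcal I$. Subgaussianity of $Z$ and Lemma 6(a) thus give $\mathrm{Var}(\mathbb E[w|U])\le4b^2\mathcal I+4\delta$. Hence
$$d^2\le|m_\nu-m_\mu|^2+6b^2\mathcal I+4\delta .\tag{17}$$

The Gaussian upper bound on entropy gives $I(U;S_\lambda\,|\,S_\lambda+\sigma G)\le v_\lambda/(2b^2)$. By the chain rule and Lemma 6(b),
$$\mathcal I\le v_\lambda/b^2+6\lambda E+2\delta .\tag{18}$$

If $d^2\le2|m_\nu-m_\mu|^2+32b^2\delta$, the proposition holds. Otherwise, (17) and (18) give $d^2/2\le6v_\lambda+36b^2\lambda E$. It follows that
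$$v_\lambda\ge\frac{d^2}{24}\qquad\text{for all }\lambda<\lambda_0:=\min\Big\{1,\frac{d^2}{144b^2E}\Big\}.$$

The curve $\nu_\lambda*\gamma$ solves the continuity equation with velocity $\mathbb E[w\,|\,S_\lambda+\sigma G]$. For $\lambda<\lambda_0$, this velocity has $L^2$ norm $\sqrt{d^2-v_\lambda}\le\frac{47}{48}d$. The $W_2$-length of such a curve is at most the integral of that norm (Ambrosio et al. 2008, Theorem 8.3.1). By (16),
$$\lambda_0d=W_2(\nu_{\lambda_0},\mu)\le\tfrac{47}{48}\lambda_0d+\sigma\sqrt{2\lambda_0E}.$$
Thus $\lambda_0d^2\le C\sigma^2E$. For either value of $\lambda_0$, this gives $d^2\le C\sigma bE$. □
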